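# Minimax Bounds for Robust Distributed Learning with Arbitrary Losses: Byzantine Failures Hurt More Only When Fresh Data Runs Out

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust distributed learning, $f$ of the $n$ workers may be *poisoned*, meaning that they run the protocol on corrupted data, or *Byzantine*, meaning that they read all communication and answer as they please. Boudou et al. (2025) showed that robust gradient descent can generalize worse in the second case. Their result concerns one algorithm, which leaves a question open: *Is the gap caused by the threat model or by the algorithm?* We answer it by comparing minimax excess population risks over all protocols. With $m$ samples per worker and $f\le n/4$, we prove the following. *(i)* If the honest distributions are identical, or if $m\ge4\ln n$, the two risks agree up to a factor $\mathcal O(\ln^2\frac nf)$ for every non-degenerate bounded loss. No convexity or uniform convergence is needed, and the bound does not depend on the size of the domain. *(ii)* With heterogeneous workers and $m=1$, there is a smooth convex loss whose minimax risk is $\Theta(f/n)$ under data poisoning and $\Theta(\sqrt{f/n})$ under Byzantine failures. This quadratic gap is the largest possible.

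## 1. Introduction

A server that learns from many workers cannot trust all of them. Some may hold corrupted data while computing correctly. Others may be fully compromised and tailor each message to what the honest workers have already said. The first kind of misbehavior is data poisoning and the second is Byzantine failure. Cryptography can force workers to compute correctly on data fixed in advance, but it is expensive. It is therefore important to know how much more damage Byzantine failures can do.

Farhadkhani et al. (2024) showed that the two threat models allow similar optimization guarantees. Boudou et al. (2025) then showed that they can differ in generalization. For gradient descent with the SMEA aggregation rule, uniform stability degrades by $\Theta(\frac f{n-f})$ under poisoning, and by $\Omega(\sqrt{f/(n-2f)})$ under Byzantine failures when $f\ge n/3$. They deduce a gap in generalization error for heterogeneous workers holding one sample each. These bounds do not say whether a better protocol would close the gap, or what happens for other losses and sample sizes.

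We study the best excess population risk achievable by any protocol, in the threat models of Boudou et al. (2025). Our upper bounds treat the learning problem as a black box, described by its *learning curve* $\rho(k)$: the minimax excess risk with $k$ clean samples.

**Summary of our contributions.**

(1) Suppose that the honest distributions are identical or that $m\ge4\ln n$. For every bounded loss, we reduce Byzantine failures to oblivious contamination with logarithmic overhead (Theorem 3.2). We also bound the Byzantine risk in terms of $\rho$ (Theorem 3.3). For every non-degenerate loss, this determines the minimax risk in both threat models up to $\mathcal O(\ln^2\frac nf)$ (Corollary 3.5). The proof rests on a new way of compressing side information, by running a learner on synthetic samples.

(2) For heterogeneous workers with $m=1$, we prove a gap of $f/n$ against $\sqrt{f/n}$ that holds for all interactive protocols (Theorem 4.1). We also show that the gap is never more than quadratic (Proposition 4.2).

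Table 1 collects these results. They are information-theoretic: our protocols transmit raw samples and need not be computationally efficient.

| Regime | Byzantine failures | Data poisoning |
|---|---|---|
| Identical distributions, any $m$ | $\tilde\Theta\big(\rho(nm)+\frac f{n\sqrt m}\big)$ | $\tilde\Theta\big(\rho(nm)+\frac f{n\sqrt m}\big)$ |
| Arbitrary distributions, $m\ge4\ln n$ | $\tilde\Theta\big(\rho(nm)+\frac fn\big)$ | $\tilde\Theta\big(\rho(nm)+\frac fn\big)$ |
| Arbitrary distributions, $m=1$ | $\Theta\big(\sqrt{f/n}\big)$ | $\Theta(f/n)$ |

*Table 1. Minimax excess population risk. The first two rows hold for every non-degenerate loss, and $\tilde\Theta$ hides a factor $\mathcal O(\ln^2\frac nf)$. The last row is for the loss of Theorem 4.1.*

## 2. Preliminaries

**Problem setting.** Let $\ell:\Theta\times\mathcal Z\to[0,1]$ be any loss. We take $\mathcal Z$ finite to avoid measurability issues. None of our bounds depends on $|\mathcal Z|$ or on the dimension of $\Theta$. For a signed measure $\nu$ on $\mathcal Z$, write
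$$R_\nu(\theta)=\sum_z\nu(z)\ell(\theta;z),\qquad \|\nu\|=\sup_{\theta,\theta'}\big(R_\nu(\theta)-R_\nu(\theta')\big)\le\|\nu\|_1 .$$

An unknown set $\mathcal H\subset[n]$ of $n-f$ workers is honest. Each $i\in\mathcal H$ holds $m$ i.i.d. samples from $p_i$, independently of the others. Let $p_{\mathcal H}$ be the average of the honest $p_i$, and let $R_{\mathcal H}=R_{p_{\mathcal H}}$. Throughout,
$$1\le f\le n/4,\qquad \varepsilon=f/n,\qquad N=nm,$$
and $C$ denotes an absolute constant that may change from line to line.

A *protocol* exchanges a bounded number of messages from finite alphabets, one at a time. The transcript so far determines who speaks. Each message is drawn from a law that depends on the transcript and on the speaker's dataset. The last message is the server's output $\hat\theta\in\Theta$.

**Threat models.** In both models, one adversary controls the workers outside $\mathcal H$. It knows the protocol and the distributions $p_i$.

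*Byzantine failures.* The adversary reads the transcript and sends arbitrary messages. It learns about the honest samples only through the transcript.

*Data poisoning.* The adversary chooses its datasets before execution, possibly at random, and then follows the protocol.

Our lower bounds also cover parallel rounds in which Byzantine workers read the honest messages before answering, as in the attacks of Boudou et al. (2025). Serializing such a round only weakens the adversary.

**Definition 2.1.** An instance $(\mathcal H,(p_i)_{i\in\mathcal H})$ is *$\Gamma$-heterogeneous* if
$$\Big\|\sum_{i\in F}(p_i-p_{\mathcal H})\Big\|\le n\Gamma\qquad\text{for all }F\subset\mathcal H\text{ with }|F|\le f .$$

This is a resilience condition in the sense of Steinhardt et al. (2018). Every instance is $2\varepsilon$-heterogeneous. If $\|p_i-p_{\mathcal H}\|$ has root mean square at most $h$ over $\mathcal H$, one can take $\Gamma=\sqrt\varepsilon\,h$.

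We consider the class of $\Gamma$-heterogeneous instances for $\Gamma\in[0,2\varepsilon]$, and call it *unrestricted* when $\Gamma=2\varepsilon$. We also consider the *identical* class, in which all $p_i$ coincide. For that class we set $\Gamma=0$.

**Definition 2.2.** Given a class, the minimax risks $\mathcal E^{\rm byz}$ and $\mathcal E^{\rm pois}$ are
$$\inf_{\text{protocols}}\ \sup_{\text{instances, attacks}}\ \mathbb E\big[R_{\mathcal H}(\hat\theta)-\inf R_{\mathcal H}\big],$$
with attacks taken from the respective threat model. Clearly $\mathcal E^{\rm pois}\le\mathcal E^{\rm byz}$.

**Background on learning curves.** Our benchmark is centralized learning in the general setting of Shalev-Shwartz et al. (2010), with the oblivious contamination of Huber (1964).

**Definition 2.3.** For $\eta\in[0,1]$ and an integer $k\ge0$, let
$$\rho_\eta(k)=\inf_{\mathcal A}\sup_{p,p'}\ \mathbb E_{X\sim((1-\eta)p+\eta p')^{\otimes k}}\big[R_p(\mathcal A(X))-\inf R_p\big].$$
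Here $\mathcal A$ ranges over randomized learners with values in $\Theta$, and $p,p'$ over all distributions on $\mathcal Z$. We write $\rho=\rho_0$ and round non-integer arguments down.

Our lower bounds under poisoning need a mild condition on the loss.

**Definition 2.4.** The loss is *$\sigma$-non-degenerate* if there are distributions $\nu_0,\nu_1$ such that $R_{\nu_0}+R_{\nu_1}$ is constant and $\|\nu_1\|=\sigma>0$.

Binary classification with two distinct classifiers has $\sigma=1$: take a point where they disagree, with each of its two labels. Any problem that contains two opposite nonconstant affine losses is also non-degenerate.

## 3. Equivalence of the Threat Models with Fresh Data

We first prove upper bounds under Byzantine failures and then match them with lower bounds under data poisoning. The upper bounds require that the server can keep asking for samples that nobody has seen.

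**Assumption 3.1.** Either the class is the identical one, or $m\ge4\ln n$.

### 3.1 The Case of Byzantine Failures

**Upper bounds.** The server repeats the following step $\lfloor N/8\rfloor$ times: it picks a random worker that still has an unused sample, and asks for that sample. It then applies the minimax decision rule to the transcript. Proofs are in Appendix A.

**Theorem 3.2.** *Under Assumption 3.1, for every loss,*
$$\mathcal E^{\rm byz}\le C\ln N\,\Big(\rho_{2\varepsilon}\big(\tfrac N{C\ln N}\big)+N^{-2}\Big).$$

Thus any guarantee against oblivious contamination transfers to Byzantine failures, including fast rates such as $\varepsilon^2+1/N$. The next theorem needs only a learner for clean data, and its corruption term improves with $m$.

**Theorem 3.3.** *Under Assumption 3.1, for every loss and every integer $J\ge1$,*
$$\mathcal E^{\rm byz}\le CJ\left(\rho\Big(\frac{\varepsilon^{1/J}N}{288J}\Big)+\Gamma+\varepsilon\sqrt{\frac{J\ln(e/\varepsilon)}m}\right).$$

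*Proof sketch.* By the minimax theorem, we may fix a prior on the instance and the attack. A *hint* is a parameter computed with some knowledge of these hidden variables. Its *cost* is the information it carries about them beyond the transcript. We want an accurate hint of negligible cost.

*(i)* Running a clean learner on the honest replies gives an accurate hint. This requires only knowing $\mathcal H$, so its cost is at most $K=f\ln(e/\varepsilon)$.

*(ii)* Let $\theta$ be a hint of cost $c$. Among the next $B$ replies, one carries only $\mathcal O(c/B)$ information about $\theta$. Let $q$ be the law of that reply given $\theta$ and the past. We run the learner on $k$ synthetic samples from $q$. Its output $\theta'$ has cost $\mathcal O(kc/B)$, which is at most $c/2$ when $k$ is a small constant fraction of $B$.

*(iii)* The law $q$ is an oblivious contamination of the posterior mean of $p_{\mathcal H}$ given $\theta$ and the past. A learner robust to contamination competes with every parameter under this posterior mean, and in particular with $\theta$. So $\theta'$ is almost as accurate as $\theta$. Iterating proves Theorem 3.2.

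*(iv)* For Theorem 3.3, we form $q$ using only the workers in a posterior sample of $\mathcal H$. A Byzantine worker can bias its reply only by leaking information about its identity, and at most $K$ nats can leak in total. This reduces the bias from $\varepsilon$ to about $\Gamma+\varepsilon/\sqrt m$. Once the cost is below $\varepsilon K$, the hint can be dropped. ∎

Without the compression in *(ii)*, the same argument gives a corruption term of order $\sqrt{\varepsilon\ln(e/\varepsilon)/m}$. This is the usual price of validating one candidate for each possible honest set. Compression is what replaces $\sqrt{f/n}$ by $f/n$.

### 3.2 The Case of Data Poisoning

**Lower bounds.** Each term of Theorem 3.3 is already needed under poisoning. The proof, in Appendix B, uses standard two-point constructions (Chen et al., 2018; Qiao & Valiant, 2018; Yin et al., 2018).

**Theorem 3.4.** *For every $\sigma$-non-degenerate loss,*
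$$\mathcal E^{\rm pois}\ge\max\Big\{\rho(N),\ \frac{\sigma\varepsilon}{24\sqrt m},\ \frac{\sigma\Gamma}4\Big\},\qquad\text{and}\qquad\rho(N)\ge\frac\sigma{12\sqrt N}.$$

**Comparison with the Byzantine bounds.** The learning curve of a non-degenerate loss cannot drop abruptly (Lemma B.1). We can therefore compare the two threat models at the same values of $n$, $f$ and $m$.

**Corollary 3.5.** *Let $\Psi=\rho(nm)+\frac f{n\sqrt m}+\Gamma$. Under Assumption 3.1, for every $\sigma$-non-degenerate loss,*
$$\frac\sigma{72}\,\Psi\ \le\ \mathcal E^{\rm pois}\ \le\ \mathcal E^{\rm byz}\ \le\ C\ln^2\!\Big(\frac nf\Big)\,\Psi .$$

The complexity of the learning problem enters only through its clean learning curve. Up to the logarithmic factor, the price of misbehavior is the same in both threat models.

## 4. Generalization Gap without Fresh Data

The generalization gap of Boudou et al. (2025) is proved for heterogeneous workers with $m=1$, a case that Assumption 3.1 excludes. In this case there is a gap that no protocol can remove. Proofs are in Appendix C.

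**Theorem 4.1.** *Let $m=1$ and $n^{2/3}\le f\le n/8$, and consider the unrestricted class. There are a compact convex set $\Theta$ in a Euclidean space and a $1$-non-degenerate loss with values in $[0,1]$ that is convex, $1$-Lipschitz and $1$-smooth in $\theta$, such that*
$$\mathcal E^{\rm pois}=\Theta\Big(\frac fn\Big)\qquad\text{and}\qquad\mathcal E^{\rm byz}=\Theta\Big(\sqrt{\frac fn}\Big).$$

*Proof sketch.* Workers form groups of size $s\approx\sqrt{n/f}$, and each group has a long random *name*. With probability $1/2$, a worker's sample is its group's name. Otherwise it is the worker's *veto set*, which penalizes a random half of the false names. Any parameter with risk $o(1/s)$ must fit most honest names.

*(i)* To learn a name, the server needs some member of the group to say a lot about it. The adversary knows the honest names. Long before the server learns a name, the adversary can therefore tell that this member holds it. We call the member *exposed*. Its veto set enters the population risk but is absent from the data.

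*(ii)* The adversary controls $f/s$ random groups, which at first behave honestly. Once order $n/s$ honest workers are exposed, each Byzantine group that has said little switches to a new name. The new name is consistent with the transcript and is vetoed by exactly those exposed workers.

*(iii)* The switch leaves the joint law of names and transcript almost unchanged. A server that fits most honest names also fits many false ones. It then suffers constant loss on order $n/s$ workers, so its risk is $\Omega(1/s)$.

Under poisoning, false names are chosen without knowing who will be exposed. A stability argument then gives risk $\mathcal O(f/n)$ for regularized empirical risk minimization. ∎

The ratio of the two risks is $\Theta(\sqrt{n/f})$. Boudou et al. (2025) asked whether the gap exceeds a constant factor when $f<n/3$. For minimax risk, the answer is yes. The next result shows that the gap cannot be larger than quadratic.

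**Proposition 4.2.** *In the unrestricted class, for every $m\ge1$ and every $\sigma$-non-degenerate loss, $\mathcal E^{\rm byz}\le C\sqrt{\mathcal E^{\rm pois}/\sigma}$.*

**Why does fresh data close the gap?** An eavesdropper learns which parts of the honest distributions are missing from the sample, and can steer the model toward errors on those parts. If the server can sample again from the same distributions, the new samples can reveal these errors. In Theorem 4.1, an exposed worker has no second sample and nobody shares its distribution, so the errors stay hidden.

## 5. Related Work

The rate $\varepsilon/\sqrt m+1/\sqrt{nm}$ is familiar in Byzantine convex learning with identical distributions. Yin et al. (2018) obtain it with dimension-dependent factors, and Alistarh et al. (2018) obtain it without them, using fresh stochastic gradients. Farhadkhani et al. (2024) compare the two threat models for first-order methods on streaming data. These analyses rely on convexity or gradient domination. Boudou et al. (2026) show that only affine aggregation rules preserve monotonicity, which obstructs the usual stability proofs for robust gradient descent. Our results apply to protocols of any form.

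For learning from untrusted batches, Qiao & Valiant (2018) treat discrete distributions and Jain & Orlitsky (2020) treat VC families. Konstantinov et al. (2020) assume uniform convergence, and their corruption term is $\varepsilon$ times the uniform convergence rate for $m$ samples. These works let the adversary see all honest data. We use the secrecy of unsent samples and in exchange need no structural assumption.

The closest results are general reductions between adversaries. Blanc et al. (2022) and Blanc & Valiant (2024) reduce sample-adaptive contamination to oblivious contamination for arbitrary tasks. Their sample size grows polynomially in the original one and in $\ln|\mathcal Z|$. Hopkins et al. (2024) obtain tolerance to malicious noise with polynomial overhead, by running a learner on subsets of the data and validating on fresh samples. Our first hint and Proposition 4.2 follow their idea. Theorems 3.2 and 3.3 make the overhead logarithmic and independent of the domain. Their proofs also draw on information measures of overfitting (Xu & Raginsky, 2017), and on posterior sampling and low-information targets in bandits (Russo & Van Roy, 2022). To our knowledge, the iterated compression is new.

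Canonne et al. (2023) and Lechner et al. (2025) separate oblivious adversaries from those that see the whole sample, for mean testing and distribution learning respectively. Theorem 4.1 holds in the full-information model of Ben-Or & Linial (1985), where the protocol decides what the adversary sees. Its veto sets adapt the random-subset losses of Shalev-Shwartz et al. (2010) and Feldman (2016). Koren et al. (2022) showed that a learner can do well on fresh data and badly on the samples it used, a phenomenon related to the one we exploit.

## 6. Conclusion

Whether Byzantine failures hurt generalization more than data poisoning depends on the supply of fresh samples. With identical distributions or logarithmically many samples per worker, the two threat models are equivalent up to a logarithmic factor for every non-degenerate loss. With one sample per heterogeneous worker, the gap can be quadratic, even for smooth convex losses.

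**Practical implications.** If workers commit to their data before anything is revealed and must then open their commitments, Byzantine failures become data poisoning. Theorem 4.1 shows that public interaction cannot replace such commitments against an unbounded adversary. Under Assumption 3.1, their statistical benefit is at most a factor $\mathcal O(\ln^2\frac nf)$. The case for them must then rest on computation, communication or privacy.

**Future work.** We leave four questions open: *(i)* whether the logarithmic factor in Corollary 3.5 is necessary; *(ii)* how large the gap is for heterogeneous workers with $2\le m<4\ln n$; *(iii)* whether Theorem 4.1, whose dimension is exponential in a power of $n$, holds in polynomial dimension; *(iv)* whether the reduction of Theorem 3.2 can be made efficient, or run in few rounds.

## References

- Alistarh, D., Allen-Zhu, Z., Li, J. Byzantine stochastic gradient descent. NeurIPS, 2018.
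- Ben-Or, M., Linial, N. Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS, 1985.
- Blanc, G., Lange, J., Malik, A., Tan, L.-Y. On the power of adaptivity in statistical adversaries. COLT, 2022.
- Blanc, G., Valiant, G. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.
- Boudou, T., Le Bars, B., Gupta, N., Bellet, A. Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning. arXiv:2506.18020, 2025.
- Boudou, T., Le Bars, B., Gupta, N., Bellet, A. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
- Bousquet, O., Elisseeff, A. Stability and generalization. JMLR, 2002.
- Canonne, C., Hopkins, S., Li, J., Liu, A., Narayanan, S. The full landscape of robust mean testing. FOCS, 2023.
- Chen, M., Gao, C., Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist., 2018.
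- Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R. On the relevance of Byzantine robust optimization against data poisoning. Preprint, 2024.
- Feldman, V. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- Hopkins, M., Kane, D., Lovett, S., Mahajan, G. Realizable learning is all you need. TheoretiCS, 2024.
- Huber, P. Robust estimation of a location parameter. Ann. Math. Statist., 1964.
- Jain, A., Orlitsky, A. A general method for robust learning from batches. arXiv:2002.11099, 2020.
- Konstantinov, N., Frantar, E., Alistarh, D., Lampert, C. On the sample complexity of adversarial multi-source PAC learning. ICML, 2020.
- Koren, T., Livni, R., Mansour, Y., Sherman, U. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.
- Lechner, T., Bie, A., Kamath, G. On the learnability of distribution classes with adaptive adversaries. ICML, 2025.
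- Qiao, M., Valiant, G. Learning discrete distributions from untrusted batches. ITCS, 2018.
- Russo, D., Van Roy, B. Satisficing in time-sensitive bandit learning. Math. Oper. Res., 2022.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K. Learnability, stability and uniform convergence. JMLR, 2010.
- Sion, M. On general minimax theorems. Pacific J. Math., 1958.
- Steinhardt, J., Charikar, M., Valiant, G. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
- Xu, A., Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
- Yin, D., Chen, Y., Ramchandran, K., Bartlett, P. Byzantine-robust distributed learning: towards optimal statistical rates. ICML, 2018.

## Organization of the appendix

- Appendix A proves Theorems 3.2 and 3.3.
- Appendix B proves Theorem 3.4 and Corollary 3.5.
- Appendix C proves Proposition 4.2 and Theorem 4.1.

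Information is measured in nats. We use Pinsker's inequality in the form $\|p-q\|_1^2\le2\,\mathrm{KL}(p\,\|\,q)$.

## A. Deferred Proofs from Section 3.1

### A.1 The Protocol and a Bayesian Reformulation

Since $\mathcal Z$ is finite, for each $\iota>0$ some finite subset of $\Theta$ approximates every loss vector uniformly within $\iota$. Restricting to this subset raises $\rho_\eta$ and $\inf R_{\mathcal H}$ by at most $\iota$. Letting $\iota\to0$ at the end, we may assume that $\Theta$ is finite. The infima in Definition 2.3 are then attained.

Let $T=\lfloor N/8\rfloor$. Let $W_t$ be the set of workers queried fewer than $m$ times during the first $t$ steps, so that $|W_t|\ge7n/8$. At step $t+1$, the server draws a worker uniformly from $W_t$ and asks for its next unused sample. An invalid reply is replaced by a fixed point of $\mathcal Z$. Let $Y_{t+1}$ be the pair (worker, reply), and let $Y^t=(Y_1,\dots,Y_t)$.

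Call $Y^t$ *regular* if the class is the identical one or if $W_t=[n]$. For regular $Y^t$,
$$\sum_{i\in\mathcal H\cap W_t}(p_i-p_{\mathcal H})=0.\tag{1}$$
Let $\zeta$ be the probability that $Y^T$ is not regular. It is zero in the identical class. Otherwise, the queried indices are i.i.d. uniform until some worker is exhausted, so
$$\zeta\le n\binom Tmn^{-m}\le n(e/8)^m\le ne^{-m}\le9/N^2.\tag{2}$$
The last step uses $n^3\le e^{3m/4}$ and $m^2e^{-m/4}\le9$.

A *scenario* $\omega$ consists of an instance and an attack. It determines the law $a_i(\omega,Y^t)$ of the reply of worker $i\in W_t$ if it is queried at step $t+1$. Unused honest samples are independent of the past, so
$$a_i(\omega,Y^t)=p_i\qquad\text{for }i\in\mathcal H .$$

The randomized decision rules $Y^T\mapsto\hat\theta$ form a compact convex set. The expected excess risk is affine and continuous in the rule, and affine in a finitely supported prior on $\omega$. By the minimax theorem (Sion, 1958), the minimum over rules and the supremum over priors can be exchanged. It thus suffices to fix such a prior and exhibit a rule with small average risk. From now on, all random variables take finitely many values.

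A *hint at time $t$* is a $\Theta$-valued random variable $\theta$ whose conditional law given $(\omega,Y^T)$ depends only on $(\omega,Y^t)$. Its *cost* is $I(\theta;\omega\mid Y^t)$, and its *excess* is
$$\mathrm{ex}(\theta)=\mathbb E\big[R_{\mathcal H}(\theta)-\inf R_{\mathcal H}\big].$$
Put $K=f\ln(e/\varepsilon)$. Then $\ln\binom nf\le K$ and $1\le K\le n$.

### A.2 Supporting Results

Fix integers $1\le B\le T$ and $0\le k\le B/6$.

**Lemma A.1 (first hint).** *There is a hint at time $B$ with cost at most $K$ and excess at most $\rho(k)+\zeta+(3\varepsilon)^{B/2}$.*

*Proof.* Apply an optimal clean learner to the first $k$ honest replies in $Y^B$. If there are fewer than $k$, output a fixed parameter. Given $Y^B$, the result depends on $\omega$ only through $\mathcal H$, so its cost is at most $K$.

Given $\omega$, the honest replies are i.i.d. from $p_{\mathcal H}$ in the identical class. In the other classes, the same holds for the process with i.i.d. uniform indices and unlimited samples. That process can be coupled with ours so that they differ with probability at most $\zeta$.

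Each step queries a Byzantine worker with conditional probability at most $8\varepsilon/7$. By a union bound over sets of steps, there are fewer than $k$ honest replies with probability at most $2^B(8\varepsilon/7)^{5B/6}\le(3\varepsilon)^{B/2}$. ∎

**Lemma A.2 (an uninformative step).** *Let $\theta$ be a hint at time $t_0\le T-B$ with cost at most $c$, where $0<c\le K$. There is a deterministic $t\in[t_0,t_0+B)$ such that*
$$I(\theta;Y_{t+1}\mid Y^t)\le\frac{2c}B,\qquad I(\theta,\mathcal H;Y_{t+1}\mid Y^t)\le\frac{4K}B.\tag{3}$$

*Proof.* Call the two quantities $\delta_t$ and $\delta_t^+$. Given $(\omega,Y^{t_0})$, the hint is independent of later steps. The chain rule therefore gives
$$\sum_t\delta_t=I(\theta;Y^{t_0+B}\mid Y^{t_0})\le I(\theta;\omega\mid Y^{t_0})\le c.$$
Adding $\mathcal H$ adds at most $K$, so $\sum_t\delta_t^+\le2K$. Hence some $t$ has $\delta_t/c+\delta_t^+/(2K)\le2/B$. ∎

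For the rest of this subsection, fix $\theta$, $c$ and $t$ as in Lemma A.2, and put $W=W_t$ and $S=(\theta,\mathcal H)$. Let $\bar a_i$, $a_i(\theta)$ and $a_i(S)$ be the conditional expectations of $a_i(\omega,Y^t)$ given $Y^t$, $(Y^t,\theta)$ and $(Y^t,S)$, respectively. Define $p(\theta)$ and $p(S)$ from $p_{\mathcal H}$ in the same way. Given $Y^t$, the next index is uniform on $W$ and independent of $(\omega,\theta)$. Thus (3) reads
$$\mathbb E\frac1{|W|}\sum_{i\in W}\mathrm{KL}\big(a_i(\theta)\,\|\,\bar a_i\big)\le\frac{2c}B,\qquad\mathbb E\frac1{|W|}\sum_{i\in W}\mathrm{KL}\big(a_i(S)\,\|\,\bar a_i\big)\le\frac{4K}B.\tag{4}$$

Let $V\subset W$ be generated from $Y^t$ and fresh randomness, with $|V|\ge|W|-f$. Define
$$q=\frac1{|V|}\sum_{i\in V}a_i(\theta),\qquad\bar q=\frac1{|V|}\sum_{i\in V}\bar a_i .$$
We have $|W|/|V|\le7/5$. By (4) and the joint convexity of KL,
$$\mathbb E\,\mathrm{KL}(q\,\|\,\bar q)\le3c/B.\tag{5}$$

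**Lemma A.3 (compression).** *Let $\mathcal A$ be any learner. Draw $X\sim q^{\otimes k}$ with fresh randomness and put $\theta'=\mathcal A(X)$. Then $\theta'$ is a hint at time $t$ with cost at most $3kc/B$, and*
$$\mathrm{ex}(\theta')-\mathrm{ex}(\theta)=\mathbb E\big[R_{p(\theta)}(\theta')-R_{p(\theta)}(\theta)\big].\tag{6}$$

*Proof.* The variable $\theta'$ is generated from $(\theta,Y^t)$ and fresh randomness, so it is a hint at time $t$. Given $Y^t$, the chain $\omega\to\theta\to(V,X)\to\theta'$ is Markov, and $V$ is independent of $\theta$. Since $\bar q$ is a function of $(V,Y^t)$,
$$I(\theta';\omega\mid Y^t)\le I(X;\theta\mid V,Y^t)\le\mathbb E\,\mathrm{KL}(q^{\otimes k}\,\|\,\bar q^{\otimes k})\le3kc/B .$$
The Markov property also gives $\mathbb E[p_{\mathcal H}\mid Y^t,\theta,\theta']=p(\theta)$. As $R_\nu$ is linear in $\nu$, this proves (6). ∎

**Lemma A.4 (bias).** *Let $\tilde S=(\tilde\theta,\tilde{\mathcal H})$ be a fresh draw from the law of $S$ given $Y^t$, and take $V=W\cap\tilde{\mathcal H}$. Then*
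$$\mathbb E\|q-p(\theta)\|\le\beta:=7\Gamma+19\sqrt{\varepsilon K/B}+2\zeta .$$

*Proof.* Irregular transcripts contribute at most $2\zeta$, so fix a regular $Y^t$. Abbreviate
$$a_i=a_i(S),\quad\tilde a_i=a_i(\tilde S),\quad p=p(S),\quad\tilde p=p(\tilde S),\quad D_i=\|a_i-\tilde a_i\| .$$
The measure $q-p(\theta)$ is the conditional expectation of $|V|^{-1}\sum_{i\in V}(a_i-p)$ given $(Y^t,\theta,V)$. By Jensen's inequality, it suffices to bound the expected norm of this average.

Since $S$ determines $\mathcal H$, conditioning on $S$ preserves (1) and Definition 2.1. That is,
$$\sum_{i\in\mathcal H\cap W}(a_i-p)=0,\qquad\Big\|\sum_{i\in F}(a_i-p)\Big\|\le n\Gamma\quad\text{for }F\subset\mathcal H\cap W,\ |F|\le f .$$
The same holds with tildes.

Put $V_0=V\cap\mathcal H$ and $V_1=V\setminus\mathcal H$. Then $|V_1|\le f\le3n/8\le|V_0|$. The set $V_0$ omits at most $f$ elements of $\mathcal H\cap W$, and its complement in $\tilde{\mathcal H}\cap W$ is $V_1$. Hence each of
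$$\sum_{V_0}(a_i-p),\qquad\sum_{V_0}(\tilde a_i-\tilde p),\qquad\sum_{V_1}(\tilde a_i-\tilde p)$$
has norm at most $n\Gamma$. Subtracting the first two gives $|V_0|\,\|p-\tilde p\|\le2n\Gamma+\sum_{V_0}D_i$.

For $i\in V_1$, write $a_i-p=(a_i-\tilde a_i)+(\tilde a_i-\tilde p)+(\tilde p-p)$. By Cauchy–Schwarz,
$$\Big\|\sum_V(a_i-p)\Big\|\le4n\Gamma+\sum_{V_1}D_i+\frac f{|V_0|}\sum_{V_0}D_i\le4n\Gamma+2\Big(f\sum_WD_i^2\Big)^{1/2}.$$
Pinsker's inequality gives $D_i^2\le4\,\mathrm{KL}(a_i\|\bar a_i)+4\,\mathrm{KL}(\tilde a_i\|\bar a_i)$. By (4), $\mathbb E\sum_WD_i^2\le32nK/B$. Dividing by $|V|\ge5n/8$ and taking expectations completes the proof. ∎

### A.3 Proof of Theorem 3.2

Take $J=\lceil5\log_2N\rceil$, $B=\lfloor T/(J+1)\rfloor$ and $k=\lfloor B/6\rfloor$. If $B=0$, then $N$ is bounded by an absolute constant and the claim is trivial.

Start from the hint of Lemma A.1. Apply Lemmas A.2 and A.3 in turn $J$ times, with $V=W$ and a learner attaining $\rho_{2\varepsilon}(k)$. This uses at most $(J+1)B\le T$ steps, and each application halves our bound on the cost.

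For regular $Y^t$, equation (1) gives
$$\frac1{|W|}\sum_{i\in W}a_i(\omega,Y^t)\ \ge\ \frac{|\mathcal H\cap W|}{|W|}\,p_{\mathcal H}\ \ge\ (1-2\varepsilon)\,p_{\mathcal H}$$
as measures. Taking conditional expectations, $q=(1-2\varepsilon)p(\theta)+2\varepsilon p'$ for some distribution $p'$. By (6), each application raises the excess by at most $\rho_{2\varepsilon}(k)+\zeta$.

The final hint $\theta$, at some time $t$, has cost at most $2^{-J}K\le N^{-4}$. The server outputs a fresh draw $\hat\theta$ from the law of $\theta$ given $Y^t$. By Pinsker's inequality, the laws of $(\omega,\hat\theta)$ and $(\omega,\theta)$ are within total variation $N^{-2}$. Since $\rho\le\rho_{2\varepsilon}$,
$$\mathrm{ex}(\hat\theta)\le(J+1)\big(\rho_{2\varepsilon}(k)+\zeta\big)+(3/4)^{B/2}+N^{-2}.$$
Finally, $k\ge\lfloor N/(C\ln N)\rfloor$ and $(3/4)^{B/2}\le CN^{-2}$. Together with (2), this proves the theorem. ∎

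### A.4 Proof of Theorem 3.3

Take $B=\lfloor N/(8(J+2))\rfloor$ and $k=\lfloor\varepsilon^{1/J}B/6\rfloor$. If $B=0$, the claimed bound is at least $\rho(0)$, which is achieved by ignoring the data. Otherwise $B\ge N/(48J)$, so $k\ge\lfloor\varepsilon^{1/J}N/(288J)\rfloor$.

Start from the hint of Lemma A.1. Apply Lemmas A.2 and A.3 in turn $J$ times, with $V$ as in Lemma A.4 and a learner attaining $\rho(k)$. Each application multiplies our bound on the cost by at most $\varepsilon^{1/J}$. By (6), it raises the excess by at most
$$\mathbb E\big[R_q(\theta')-R_q(\theta)\big]+\mathbb E\|q-p(\theta)\|\le\rho(k)+\beta .$$

We obtain a hint $\theta$ with cost at most $c=\varepsilon K$, at a time no later than $(J+1)B\le T-B$. Apply Lemma A.2 once more and draw $V$ as in Lemma A.4. The server outputs a minimizer $\hat\theta$ of $R_{\bar q}$, which is a randomized function of the transcript alone. The proof of (6) applies to $\hat\theta$ as well. By Lemma A.4, (5) and Pinsker's inequality,
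$$\mathrm{ex}(\hat\theta)-\mathrm{ex}(\theta)\le\mathbb E\|p(\theta)-\bar q\|\le\beta+\sqrt{6\varepsilon K/B}.$$
Summing the increments,
$$\mathrm{ex}(\hat\theta)\le(J+1)\big(\rho(k)+\beta\big)+\zeta+(3\varepsilon)^{B/2}+\sqrt{6\varepsilon K/B}.$$
We have $(3\varepsilon)^{B/2}\le\sqrt{3\varepsilon}\,(3/4)^{(B-1)/2}\le C\sqrt{\varepsilon K/B}$. By (2), $\zeta\le9\varepsilon/\sqrt m$. Since $\varepsilon K/B\le48J\varepsilon^2\ln(e/\varepsilon)/m$, the theorem follows. ∎

## B. Deferred Proofs from Section 3.2

### B.1 Proof of Theorem 3.4

For $|\alpha|\le1/2$, let $\pi_\alpha=(\frac12-\alpha)\nu_0+(\frac12+\alpha)\nu_1$. Up to an additive constant, $R_{\pi_\alpha}=2\alpha R_{\nu_1}$. For $\alpha>0$, the excess risks of any parameter under $\pi_\alpha$ and $\pi_{-\alpha}$ therefore sum to $2\alpha\sigma$.

Under poisoning, the output is a randomized function of the $n$ datasets. Suppose that two worlds have $p_{\mathcal H}=\pi_{\pm\alpha}$ and that their dataset laws are within total variation $v$. Then the risk in one of them is at least
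$$(1-v)\,\alpha\sigma.\tag{7}$$
For $\alpha\le1/4$ we have $\mathrm{KL}(\pi_\alpha\|\pi_{-\alpha})\le16\alpha^2$. The laws of $j$ samples are thus within total variation $\alpha\sqrt{8j}$.

*(i) Sampling error.* If the poisoned workers sample from the common honest distribution, a protocol is a learner with $N$ samples. Hence $\mathcal E^{\rm pois}\ge\rho(N)$. The argument for (7) applies to learners too, and with $\alpha=1/(6\sqrt N)$ it gives $\rho(N)\ge\sigma/(12\sqrt N)$.

*(ii) Identical distributions.* Take $\alpha=\varepsilon/(12\sqrt m)$ and $P_\pm=\pi_{\pm\alpha}^{\otimes m}$. Their total variation distance $\tau$ is at most $\varepsilon/4$. The distribution $Q=\max(P_+,P_-)/(1+\tau)$ can be written as $(P_\pm+\tau P'_\pm)/(1+\tau)$ for some distributions $P'_\pm$.

In world $\pm$, mark each worker independently with probability $\tau/(1+\tau)$. If at most $f$ are marked, choose a poisoned set containing them, give them datasets from $P'_\pm$, and give all others datasets from $P_\pm$. Otherwise give everyone datasets from $P_\pm$. By Markov's inequality, the second case has probability at most $1/4$. Each world is therefore within $1/4$ of $Q^{\otimes n}$, and (7) gives $\sigma\varepsilon/(24\sqrt m)$.

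*(iii) Heterogeneity.* Take $\alpha=\min\{1/2,\Gamma/(2\varepsilon\sigma)\}$. Let $f$ workers sample from $\pi_\alpha$, another $f$ from $\pi_{-\alpha}$, and the rest from $\pi_0$. Declaring either special group poisoned gives two worlds with the same data law and with $p_{\mathcal H}=\pi_{\pm\alpha f/(n-f)}$. Both are $\Gamma$-heterogeneous, because $\|p_i-p_{\mathcal H}\|\le2\alpha\sigma$. By (7), the risk is at least $\varepsilon\alpha\sigma\ge\sigma\Gamma/4$. ∎

### B.2 Proof of Corollary 3.5

**Lemma B.1.** *For a non-degenerate loss and integers $0\le k\le N$, we have $\rho(k)\le\frac{4N}{k+1}\rho(N)$.*

*Proof.* Put $w=(k+1)/(2N)$. Since $R_{\pi_0}$ is constant, the excess risk under $wp+(1-w)\pi_0$ is $w$ times the excess risk under $p$.

Given $k$ samples from $p$, draw $N$ Bernoulli$(w)$ marks conditioned on having at most $k$ ones. By Markov's inequality, this event has probability at least $1/2$. Fill the marked positions with the given samples and the others with samples from $\pi_0$. Then run a near-optimal learner for $N$ samples. Excess risk is nonnegative, so the conditioning at most doubles its expectation. Hence $\rho(k)\le2\rho(N)/w$. ∎

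The lower bound of the corollary follows from Theorem 3.4, since $\sigma\le1$. For the upper bound, take $J=\lceil\log_2(1/\varepsilon)\rceil$ in Theorem 3.3. Then $\varepsilon^{1/J}\ge1/2$, and Lemma B.1 gives $\rho(N/(576J))\le CJ\rho(N)$. ∎

## C. Deferred Proofs from Section 4

### C.1 Proof of Proposition 4.2

Let $\alpha=\rho(N)+\varepsilon+N^{-1/2}$. By Theorem 3.4, $\alpha\le15\,\mathcal E^{\rm pois}/\sigma$. We show that $\mathcal E^{\rm byz}\le C\sqrt\alpha$, and may assume $\alpha\le1/4$. Put $k=\lceil N\sqrt\alpha\rceil\le2N\sqrt\alpha$.

In the first stage, the server draws $2k$ i.i.d. uniform pairs $(i,j)\in[n]\times[m]$. For each pair, it asks worker $i$ for its $j$-th sample. For every set of at most $4\alpha k$ positions, it deletes these replies and runs a near-optimal clean learner on the first $k$ that remain. The binary entropy function is at most $2\sqrt x$, so there are at most $e^{CN\alpha}$ candidates. In the second stage, the server collects all datasets and returns the candidate with the least average loss.

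Let $\theta^*$ be the learner's output on the first $k$ honest draws, continuing the sequence of draws if necessary. By Chebyshev's inequality, more than $4\alpha k$ of the $2k$ draws are Byzantine with probability at most $1/(2\alpha k)\le\sqrt\alpha$. Outside this event, $\theta^*$ is a candidate.

Given the honest datasets, the honest draws are i.i.d. from their empirical distribution. So the expected honest empirical risk of $\theta^*$ is at most $\inf R_{\mathcal H}+\rho(k)$. Given the drawn pairs, $\theta^*$ is independent of all but $k$ honest samples. By Lemma B.1, its expected excess risk is therefore at most
$$\rho(k)+\frac k{(n-f)m}\le C\sqrt\alpha .$$

Given the first stage, the undrawn honest samples are independent and have their original laws. All other samples make up a fraction at most $\varepsilon+2k/N$ of the data. By Hoeffding's maximal inequality, the expected largest difference between average loss and $R_{\mathcal H}$ over the candidates is at most $C(\varepsilon+k/N+\sqrt\alpha)\le C\sqrt\alpha$. The claim follows. ∎

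### C.2 Proof of Theorem 4.1: The Loss and Data Poisoning

Set
$$s=\lceil\sqrt{n/f}\,\rceil,\qquad r=\lfloor f/s\rfloor,\qquad G=4\lfloor n/(8s)\rfloor .$$
The assumptions imply $n\ge512$, $\ 3\le s\le2/\sqrt\varepsilon$ and $f/s\ge\sqrt n/2>11$. Hence
$$\max\{4,\,f/(2s)\}\le r\le G/4,\qquad n/(4s)\le G\le n/(2s).$$

Let $d$ be a large integer, chosen in C.3. A parameter is $\theta=(\theta_0,\theta_1,\dots,\theta_G)$, where $\theta_0\in[0,1]$ and each $\theta_g$ with $g\ge1$ lies in the probability simplex of $\mathbb R^d$. There are three kinds of data points.

- Two *coin points* have losses $\theta_0$ and $1-\theta_0$. They make the loss $1$-non-degenerate.
- A *name point* $(g,a)\in[G]\times[d]$ has loss $\|\theta_g-e_a\|_2^2/(2s)$, where $e_a$ is the $a$-th basis vector.
- A *veto point* $A\subset[G]\times[d]$ has loss $\max_{u\in U_A}\big(\sum_{g\ge1}\langle u_g,\theta_g\rangle-\|u\|_2^2/2\big)$. Here $U_A$ is the set of vectors $u=(u_1,\dots,u_G)$ supported on $A$ with $\max_g\|u_g\|_2\le1/r$ and $\sum_g\|u_g\|_2\le1$.

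A veto loss is the conjugate of a $1$-strongly convex function, so it is convex and $1$-smooth. Its gradient lies in $U_A$, so it is $r^{-1/2}$-Lipschitz. A name loss is $(\sqrt2/s)$-Lipschitz on $\Theta$. All the losses are thus convex, $1$-Lipschitz and $1$-smooth, and they take values in $[0,1]$.

Theorem 3.4 gives $\mathcal E^{\rm pois}\ge\varepsilon/2$. For the upper bound, the server collects the samples $z_1,\dots,z_n$ and outputs the minimizer $\hat\theta$ of
$$\sum_{i=1}^n\ell(\theta;z_i)+\frac{\sqrt n}2\theta_0^2+\frac1{2s}\sum_{g\ge1}\|\theta_g\|_2^2 .$$
We use the stability argument of Bousquet & Elisseeff (2002), in a data-dependent norm.

Condition on the poisoned samples and fix $i\in\mathcal H$. Let $n_g^{-i}$ be the number of name points with first entry $g$ among the other $n-1$ samples. Without its $i$-th term, the objective is $1$-strongly convex for the norm
$$\|v\|_{(i)}^2=\sqrt n\,v_0^2+\sum_{g\ge1}\frac{1+n_g^{-i}}s\|v_g\|_2^2 .$$
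Let $L_i(z)$ be the Lipschitz constant of $\ell(\cdot\,;z)$ in this norm. Then $L_i(z)^2$ is at most $n^{-1/2}$ for a coin point, $s/r$ for a veto point, and $2/(s(1+n_g^{-i}))$ for a name point $(g,a)$.

Replacing $z_i$ by an independent copy $z_i'$ moves the minimizer by at most $L_i(z_i)+L_i(z_i')$ in this norm. Therefore
$$\mathbb E\big[R_{p_i}(\hat\theta)-\ell(\hat\theta;z_i)\big]\le\mathbb E\big[L_i(z_i)\big(L_i(z_i)+L_i(z_i')\big)\big]\le2\,\mathbb EL_i(z_i)^2 .$$
For each $g$, the name points with first entry $g$ contribute at most $2/s$ in total to $\sum_{i\in\mathcal H}L_i(z_i)^2$. This sum is thus at most $\sqrt n+ns/r+2G/s$.

By optimality, the total honest loss of $\hat\theta$ exceeds that of any fixed parameter by at most $f+\sqrt n/2+G/(2s)$. Combining the two bounds,
$$(n-f)\,\mathcal E^{\rm pois}\le f+\tfrac52\sqrt n+2ns/r+\tfrac92G/s\le22f .$$
Here we used $\sqrt n\le f$, $\ ns/r\le8n^2/f^2\le8f$ and $G/s\le f/2$.

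So $\mathcal E^{\rm pois}=\Theta(\varepsilon)$ for every $d$. Proposition 4.2 then gives $\mathcal E^{\rm byz}\le C\sqrt\varepsilon$.

### C.3 Proof of Theorem 4.1: Byzantine Failures

Fix any protocol. We construct a random instance and an attack with expected excess risk at least $\sqrt\varepsilon/400$.

**(i) The instance.** Split $sG$ of the workers into $G$ groups of size $s$. The remaining workers always hold the veto point $\emptyset$, whose loss is zero.

Draw independent uniform names $a_1,\dots,a_G\in[d]$. For each grouped worker $i$, draw an independent uniform subset $A_i$ of $([G]\times[d])\setminus\{(g,a_g):g\in[G]\}$. For $i$ in group $g$, let $p_i$ be uniform on the two points $(g,a_g)$ and $A_i$. Write $b_i=1$ if the sample of worker $i$ is its name point, and $b_i=0$ otherwise. The parameter with $\theta_g=e_{a_g}$ for all $g$ has zero risk.

Independently, draw a uniform set $\mathcal B$ of $r$ groups. Their members are Byzantine, as are $f-sr$ ungrouped workers, who simply follow the protocol. The adversary is given all names and all sets $A_i$. It draws the bits $b_i$ of its own workers and does not see the honest bits.

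In the *ideal execution*, every worker follows the protocol on its sample. Let $P$ be the law of this experiment. Let $Q$ be its law when each $A_i$ is instead a uniform subset of all of $[G]\times[d]$. Then $P$ is $Q$ conditioned on an event of probability $2^{-sG^2}$. Hence $P\le\Delta Q$, where $\Delta=2^{n^2}$.

**(ii) Exposure.** Given the samples, the probability of a partial transcript $\tau$ factors as $\lambda_0(\tau)\prod_i\lambda_i(\tau\mid z_i)$. Here $\lambda_i$ is the product of the conditional probabilities of the messages of worker $i$, and $\lambda_0$ is the same for the server. Let $\lambda_i(\tau\mid*)$ be the average of $\lambda_i(\tau\mid A)$ over all veto points $A$.

Fix $M\ge1$. Say that a name $a$ *exposes* worker $i$ of group $g$ in $\tau$ if some prefix $\tau'$ of $\tau$ satisfies
$$\lambda_i\big(\tau'\mid(g,a)\big)>M\lambda_i(\tau'\mid*).$$
Let $X_g(\tau)$ be the set of names that expose no member of group $g$ in $\tau$. A worker is *exposed* if its group's name exposes it. A group is exposed if one of its members is. Each message can newly expose only its sender.

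**Lemma C.1.** *Under $P$, the probability that some worker with $b_i=0$ is ever exposed is at most $n\Delta/M$.*

*Proof.* Work under $Q$. Condition on the names, on the bits with $b_i=0$, and on the sets $A_j$ for $j\ne i$. A partial transcript then has probability $\lambda_{-i}(\tau)\lambda_i(\tau\mid*)$, where $\lambda_{-i}$ collects the other factors. The transcripts at which $i$ first becomes exposed form a prefix-free family. Their total probability is at most
$$M^{-1}\sum_\tau\lambda_{-i}(\tau)\,\lambda_i\big(\tau\mid(g,a_g)\big)\le M^{-1}.$$
Sum over $i$ and use $P\le\Delta Q$. ∎

**Lemma C.2.** *Fix $g$, and let $O$ consist of $\mathcal B$, all bits, all sets $A_i$, and all names other than $a_g$. Consider a stopping rule and a guess $\hat a$ that depend only on $O$ and the transcript so far. Then*
$$P\big(\text{the rule stops at some }\tau,\text{ and }\hat a=a_g\in X_g(\tau)\big)\le\Delta M^s/d .$$

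*Proof.* Under $Q$, the name $a_g$ is uniform given $O$. Let $I$ be the set of members of group $g$ with $b_i=1$. Let $\lambda_{-I}$ collect the factors of the server and of the workers outside $I$. For $a\in X_g(\tau)$,
$$Q(\tau,\ a_g=a\mid O)=\frac{\lambda_{-I}(\tau)}d\prod_{i\in I}\lambda_i\big(\tau\mid(g,a)\big)\le\frac{M^s}d\,\lambda_{-I}(\tau)\prod_{i\in I}\lambda_i(\tau\mid*).$$
Apart from the factor $M^s/d$, the right side is the probability of $\tau$ when the workers of $I$ hold independent uniform veto points. Take $a=\hat a$, sum over the prefix-free family of stopping transcripts, and use $P\le\Delta Q$. ∎

**(iii) The attack.** The Byzantine workers follow the protocol until $G/4$ honest workers are exposed. The adversary can detect this moment, because it knows the honest names. If the moment never comes, it never deviates.

Otherwise, let $\tau^*$ be the transcript at that moment and $E$ the set of these $G/4$ workers. Let $\mathcal B^\circ$ be the set of groups in $\mathcal B$ that are not yet exposed. For $g\in\mathcal B^\circ$, define a distribution on names by
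$$\mu_g(a)\ \propto\ \mathbf 1\{a\in X_g(\tau^*)\}\ \mathbf 1\{(g,a)\notin A_i\text{ for all }i\notin E\}\prod_{i\text{ in group }g,\ b_i=1}\lambda_i\big(\tau^*\mid(g,a)\big).$$
The adversary draws a new name $a_g'$ from $\mu_g$, conditioned on $(g,a_g')\in A_i$ for all $i\in E$. If this condition has zero $\mu_g$-mass, the switch *fails* and the name is kept. The members of group $g$ with $b_i=1$ then continue the protocol as if they had always held the new name.

**(iv) The switch is almost undetectable.** Let $\Omega_0$ be the event that $\tau^*$ exists and $b_i=1$ for all $i\in E$. On this event, condition on
$$\Xi=\big(\mathcal B,\ (b_i)_i,\ \tau^*,\ E,\ \mathcal B^\circ,\ (a_g)_{g\notin\mathcal B^\circ},\ (A_i)_{i\notin E}\big).$$
The likelihood of $\tau^*$ does not involve the sets $A_i$ with $i\in E$, because those workers hold name points. The number of admissible choices of these sets is the same for all names. Two facts follow.

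- The names $(a_g)_{g\in\mathcal B^\circ}$ are independent with laws $\mu_g$.
- Given these names, the indicators of $(g,a)\in A_i$, for $i\in E$ and $a\ne a_g$, are independent fair bits.

Fix $g\in\mathcal B^\circ$ and a name $a$, and put $\gamma=2^{-G/4}$. Given any value of $a_g$ other than $a$, all of $E$ veto $a$ with probability $\gamma$. Independently of this, the other names vetoed by all of $E$ have expected $\mu_g$-mass at most $\gamma$. By Jensen's inequality,
$$\Pr(\text{success and }a_g'=a\mid\Xi)\ \ge\ \big(1-\mu_g(a)\big)\,\gamma\,\frac{\mu_g(a)}{\mu_g(a)+\gamma}\ \ge\ \mu_g(a)\Big(1-\frac2\gamma\max_{a''}\mu_g(a'')\Big).$$
The switches of different groups are independent given $\Xi$. After $\tau^*$, the real and ideal executions evolve by the same rule, which depends only on $\Xi$ and the current names.

Now apply Lemma C.2 with the stopping rule $\tau^*$ and with $\hat a$ a maximizer of $\mu_g$. For $g\in\mathcal B$, both depend only on $O$ and the transcript. Since $a_g$ has law $\mu_g$ given $\Xi$,
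$$\mathbb E\big[\mathbf 1_{\Omega_0}\mathbf 1\{g\in\mathcal B^\circ\}\max_a\mu_g(a)\big]\le\Delta M^s/d .$$
Together with Lemma C.1, this gives a coupling of the real and ideal executions with the following property. Except with probability
$$\iota=\frac{n\Delta}M+\frac{2G\Delta M^s}{\gamma d},$$
they have the same set $\mathcal B$, the same final names and the same transcript, and no switch fails.

**(v) The risk.** Let $a_g^*$ be the final names, and from now on define exposure with respect to them. Call group $g$ *fitted* if $\hat\theta_g$ puts mass at least $1/2$ on $a_g^*$. Call it *late* if it is eventually exposed but is not among the first $G/2$ exposed groups. Let
$$F_1=\{g\notin\mathcal B:\ g\text{ is not fitted}\},\qquad F_2=\{g\in\mathcal B:\ g\text{ is fitted and late}\}.$$

Consider a real execution in which no switch fails. Each $g\in F_1$ contributes at least $s\cdot\frac12\cdot\frac1{2s}\cdot\frac14=\frac1{16}$ to $(n-f)R_{\mathcal H}(\hat\theta)$, through its name point.

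If $g\in F_2$, at least $G/2-r\ge G/4$ honest groups are exposed before $g$. Hence $\tau^*$ exists and $a_g^*\in X_g(\tau^*)$. Groups in $\mathcal B\setminus\mathcal B^\circ$ keep a name outside $X_g(\tau^*)$, so $g$ has switched. Therefore $(g,a_g^*)\in A_i$ for every $i\in E$.

Let $u$ have entries $1/r$ at $(g,a_g^*)$ for $g\in F_2$, and zeros elsewhere. Then $u\in U_{A_i}$ for each $i\in E$. Since $r\ge4$,
$$\ell(\hat\theta;A_i)\ge\frac{|F_2|}{2r}-\frac{|F_2|}{2r^2}\ge\frac{3|F_2|}{8r}.$$
Each of these $G/4$ veto points has mass $1/2$ under its worker's distribution. Altogether,
$$R_{\mathcal H}(\hat\theta)\ \ge\ \Phi:=\frac1n\Big(\frac{|F_1|}{16}+\frac{3G\,|F_2|}{64r}\Big).$$

The variable $\Phi$ lies in $[0,1]$ and depends only on $\mathcal B$, the final names and the transcript. By the coupling, the real expected risk is at least $\mathbb E_P\Phi-\iota$.

Under $P$, the set $\mathcal B$ is independent of the names and the transcript. It contains each group with probability $r/G\le1/4$. So every group that is not fitted, or is fitted and late, contributes at least $3/(64n)$ to $\Phi$ on average over $\mathcal B$.

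Every other group is among the first $G/2$ exposed groups, or is fitted and never exposed. At most two names have mass at least $1/2$ under $\hat\theta_g$. By Lemma C.2, applied at the end of the protocol, a given group is fitted and never exposed with probability at most $2\Delta M^s/d$. Hence
$$\mathbb E\,R_{\mathcal H}(\hat\theta)\ \ge\ \frac3{64n}\Big(\frac G2-\frac{2G\Delta M^s}d\Big)-\iota .$$

We have $G/n\ge\sqrt\varepsilon/8$, so the main term is at least $3\sqrt\varepsilon/1024$. Choose $M$ and then $d$ large enough, depending only on $n$. The right side is then at least $\sqrt\varepsilon/400$ for every protocol. Since $\inf R_{\mathcal H}=0$, we conclude that $\mathcal E^{\rm byz}\ge\sqrt\varepsilon/400$. ∎
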